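# Sharing exploration among volunteer farmers: a rule that is fair for every attitude to risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In crop trials guided by a bandit algorithm, some farmers have to test poor practices. Gautron et al. (2022) spread this burden by giving the practices that look best to the farmers who have lost most, but provide no guarantee for this step. We ask how evenly the burden can be spread when the volunteers change every season and each farmer values the practices in her own way. Consider $n$ farmers, $K$ practices and at least $m$ volunteers per season. We give a deterministic polynomial-time rule that only permutes the recommendations of a season. It keeps every farmer within $(n-1)(K-1)/m$ trials of her fair share of every practice, at all times. No rule improves on this by a factor of 4, nor by more than a factor of 2 when $m-1$ divides $n-1$. The two intuitive alternatives fail: sorting by regret can produce an imbalance linear in time, and least-squares balancing an imbalance exponential in $K$ and in $n/m$. When everybody attends, the smallest gap that can be guaranteed between two farmers is exactly $\lfloor K/2\rfloor$ trials.

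## 1 Introduction

A group of farmers can learn which crop management works best only if some of its members try practices that turn out to be poor. Bandit algorithms limit the total loss of the group, but do not determine who bears it. This matters when participation is voluntary, and when farmers disagree about which practices are poor because they differ in their aversion to risk.

Gautron et al. (2022) proposed `BCB`, a batch version of the Thompson sampling algorithm of Baudry et al. (2021) for the Conditional Value-at-Risk (CVaR). Each season, `BCB` draws as many recommendations as there are volunteers. A "fair exploration" step then sorts the volunteers by estimated regret and gives the best recommendations to the worst off. The support for this step is a simulation, and the ranking it uses depends on one risk level and one reference nitrogen efficiency.

The closest mathematical problem is the carpool problem of Fagin and Williams (1983). Each day some of $n$ people travel together, and one of them must drive. The greedy rule keeps everybody within $(n-1)/2$ drives of her fair share, and linear growth in $n$ is unavoidable (Ajtai et al., 1998; Coppersmith et al., 2011). Recent work treats several drivers (Cembrano et al., 2025), finite horizons (Bansal et al., 2026) and randomized rules (Lei, 2026). In all of these, a participant has one quantity to balance. Models with several kinds of item assume that the same agents share the same items every day (Adams and Segal-Halevi, 2026), or that an arriving item may go to any agent (Choi et al., 2026). In a crop trial the volunteers and the items both change, and each volunteer must take exactly one item.

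The objective of this paper is to find the best guarantee in that setting. We show that it is of order $nK/m$. In particular, it does not grow with the size of the group as long as a fixed fraction attends. To our knowledge this is the first tight bound for several practices and groups of arbitrary size. Two ingredients are borrowed. Keeping an account for each pair of participants is the idea of the "local greedy" carpool rule (Ajtai et al., 1998). Studying the extreme points of the set of reachable states is the method of Bárány (1979) for balancing games.

## 2 Methods

### 2.1 The sharing problem

We consider one cohort of $n\ge2$ farmers and $K\ge 2$ practices. In season $t$, a set $V_t$ of $n_t\ge2$ farmers volunteers. The identification strategy, for example `BCB`, produces a batch $b_t\in\mathbb N^K$ of $n_t$ recommendations, where $b_t(k)$ is the number of copies of practice $k$. We call $(V_t,b_t)$ an *offer*. An *assignment* is a map $a_t:V_t\to\{1,\dots,K\}$ that uses each practice $k$ exactly $b_t(k)$ times.

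A *sharing rule* chooses the assignment from the current offer and the past, possibly at random. No assumption is made on how the offers are generated.

Suppose that attendance is exogenous and that, within a cohort, the law of a reward depends only on the practice, as in Gautron et al. (2022). Then the sharing rule does not affect the law of what the identification strategy learns, nor that of the total regret.

### 2.2 Measure of fairness

The fair share of a volunteer in season $t$ is $b_t/n_t$. The *imbalance* after $T$ seasons is the $n\times K$ matrix

$$E_T(f,k)=\sum_{t\le T:\ f\in V_t}\Big(\mathbf 1\{a_t(f)=k\}-\frac{b_t(k)}{n_t}\Big).$$

We write $E_T(f)$ for its row $f$. A *valuation* is a vector $v\in\mathbb R^K$, such as the vector of CVaR gaps at some risk level. The number $E_T(f)\cdot v$ is what farmer $f$ has received, measured by $v$, minus her fair share. We set

$$G(v)=\sum_{k<l}|v_k-v_l|.$$

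Thus $G(v)=K-1$ for the indicator of one practice, and $G(v)\le K^2/4$ for $v\in[0,1]^K$.

Fix $2\le m\le n$, and call an offer *admissible* if it has at least $m$ volunteers. A matrix is *reachable* for a rule if it occurs as $E_T$, with positive probability, for some finite sequence of admissible offers. The *unfairness* of the rule is the supremum of $|x(f,k)|$ over all reachable $x$ and all $f,k$. We denote by $U^*(n,m,K)$ the infimum of the unfairness over all rules.

### 2.3 Sharing rules

**Sorting rule.** Fix a cost $s_k$ for each practice. The rule gives the cheaper practices to the volunteers with the larger values of $E_{t-1}(f)\cdot s$. This is the fair exploration step of `BCB`, with the estimated gaps held fixed and with a correction for attendance. The correction has no effect when everybody attends.

**Greedy rule.** The rule minimizes the sum of the squared entries of $E_t$. All assignments of an offer produce increments of the same norm, so this amounts to minimizing $\sum_{f\in V_t}E_{t-1}(f,a(f))$. With two practices and one copy of the first, it is the greedy carpool rule.

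**Ledger rule.** Let $e_f$ and $e_k$ denote the standard basis vectors of $\mathbb R^n$ and $\mathbb R^K$, and define the *swap matrices*

$$u_{fg,kl}=(e_f-e_g)(e_k-e_l)^{\top}.$$

A *ledger* for $E$ is a family of numbers $z_{fg,kl}$, indexed by $f<g$ and $k<l$, such that $E=\sum z_{fg,kl}\,u_{fg,kl}$. An entry records how much $f$ has had $k$ while $g$ had $l$. A given imbalance has many ledgers, because debts can be passed between farmers and between practices.

Let $m_t=\min_{r\le t}n_r$. In season $t$, the rule computes the ledger of $E_{t-1}$ of least Euclidean norm among those with all entries in $[-1/m_t,1/m_t]$. It then uses the Lagrange multipliers of this problem as prices, and chooses a cheapest assignment. Details are given in Section A of the Supplementary Materials. The rule needs neither the rewards nor $m$ nor the horizon.

## 3 Results

All proofs are in Section B of the Supplementary Materials.

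### 3.1 Guarantee of the ledger rule

**Theorem 1.** *The ledger rule is well defined, and each season takes time polynomial in $n$ and $K$. For every sequence of offers, every $T$, every farmer $f$ and every valuation $v$,*

$$|E_T(f)\cdot v|\le\frac{n-1}{m_T}\,G(v).$$

Let $\Delta^\alpha$ be the vector of true CVaR gaps at level $\alpha$. The individual regret of $f$ is $R^f_\alpha(T)=\sum_{t\le T:f\in V_t}\Delta^\alpha_{a_t(f)}$, and the total regret is $R_\alpha(T)=\sum_{t\le T}b_t\cdot\Delta^\alpha$. The fair share of any farmer is at most $R_\alpha(T)/m_T$, so Theorem 1 gives the following.

**Corollary.** *With any identification strategy followed by the ledger rule, on every trajectory and for all $T$ and $\alpha$ simultaneously,*

$$\max_f R^f_\alpha(T)\le\frac{R_\alpha(T)+(n-1)\,G(\Delta^\alpha)}{m_T}.$$

A bound on the regret of the cohort therefore becomes a bound on the regret of its worst-off member.

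### 3.2 Optimality

Let $q=\lfloor (n-1)/(m-1)\rfloor$.

**Theorem 2.** *Consider any rule with finite unfairness. For every farmer $f$ and every valuation $v$, some reachable matrix $x$ satisfies*

$$|x(f)\cdot v|\ge\frac{q(m-1)}{2m}\,G(v).$$

*Consequently,*

$$\frac{q(m-1)(K-1)}{2m}\le U^*(n,m,K)\le\frac{(n-1)(K-1)}{m}.\tag{1}$$

The ratio of the two bounds is 2 when $m-1$ divides $n-1$, and is always less than 4. Among rules of finite unfairness, the ledger rule is optimal up to this ratio for each farmer and each valuation separately.

### 3.3 Performance of the intuitive rules

Sorting controls the one valuation on which it is based, but it can fail for all others.

**Proposition 3.**

*(a) If $s\in[0,1]^K$ and all offers are admissible, the sorting rule keeps $|E_T(f)\cdot s|\le(n-1)/m$.*

*(b) Let $n=2$, $K=3$ and $s=(0,1,1+\sqrt2)$, with both farmers always present. For some sequence of batches, the sorting rule gives practice 2 to one farmer in every season and never to the other. Moreover, $|E_T(f)\cdot v|$ grows linearly in $T$ unless $v$ is an affine function of $s$.*

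The natural repair is to balance all practices at once with the greedy rule. It has the optimal order for $K=2$, where it is a sorting rule. This changes as soon as there is a third practice.

**Theorem 4.** *Let $K\ge3$, $n\ge2m-1$ and $N=\max(q+1,K)$. However ties are broken, the unfairness of the greedy rule is at least*

$$2^{\lfloor (N-2)/3\rfloor-3}.$$

Since $q+1>n/m$, this is exponential in $n/m$ with only three practices. It is exponential in $K$ even if half of the cohort attends every season.

### 3.4 Full attendance

When $m=n$, the number $E_T(f,k)-E_T(g,k)$ is the difference between the numbers of times that $f$ and $g$ have tested practice $k$. In this case the greedy rule is exactly optimal.

**Theorem 5.** *Let $m=n\ge2$. The greedy rule keeps $|E_T(f,k)-E_T(g,k)|\le\lfloor K/2\rfloor$ for all $T,f,g,k$, and no rule guarantees a smaller bound. For odd $K$,*

$$U^*(n,n,K)=\frac{(n-1)(K-1)}{2n}.$$

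Thus the lower bound in (1) is attained for $m=n$ and odd $K$. The upper bound is attained for $m=n$ and $K=2$, because a single batch with one copy of practice 1 creates an imbalance of $1-1/n$. Neither constant in (1) can be improved in general.

## 4 Discussion

### 4.1 Benefits of the ledger rule

**Practical perspective.** The rule can replace the sorting step of `BCB` without changing the total regret. Farmers do not have to declare a risk level, and errors in the estimated CVaRs do not affect the guarantee. With ten practices and full attendance, the greedy rule keeps any two farmers within five trials of each other on every practice. With ten practices and at least 250 volunteers in a cohort of 500, the optimal unfairness lies between 8.9 and 18, whatever the duration of the program.

**Theoretical perspective.** If volunteers come only in pairs, each offer leaves two opposite increments to choose from. The order $nK$ then follows from the theory of balancing games (Bárány, 1979; Bárány and Lim, 2025). Larger groups raise a new difficulty, since one assignment must suit all pairs of volunteers at once and their accounts may conflict. Rewriting the ledger removes the conflict: afterwards the signs of all entries derive from a single price matrix. Theorem 4 shows that the imbalance itself cannot serve as that matrix. It also shows that the near-optimality of the greedy rule in the carpool problem does not extend to three roles.

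### 4.2 Limits and possible improvements

The results concern the long run. Over twenty seasons a bound of 18 says little, and Theorem 4 is informative only for large $K$ or $n/m$. We do not determine the optimal dependence on a short horizon, nor the exact value of $U^*$ between the bounds in (1).

The lower bounds concern guarantees that hold on every trajectory. They also hold almost surely if every admissible offer always has probability bounded away from zero (Section B.6). We do not claim that typical runs of `BCB` reach them. If a small probability of failure is accepted, randomized balancing (Kulkarni et al., 2024) may do better when attendance is sparse.

Finally, we balance the practices that farmers receive. Differences in harvests caused by the weather are not compensated.

## 5 Conclusion

We studied how the trials chosen by a batch bandit algorithm can be shared among changing volunteers. The best bound on the deviation from a fair share that holds at all times is of order $nK/m$. An efficient rule attains it for all attitudes to risk simultaneously, at no cost in total regret. Sorting by regret protects a single valuation, and least-squares balancing, although optimal under full attendance, can be exponentially worse when farmers are sometimes absent.

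---

# Supplementary Materials

## A Algorithm

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices, and $\operatorname{clip}_c$ for the projection of $\mathbb R$ onto $[-c,c]$.

> **Ledger rule, season $t$.** Set $c=1/m_t$.
>
> 1. Minimize $\frac12\sum z_{fg,kl}^2$ subject to $\sum z_{fg,kl}u_{fg,kl}=E_{t-1}$ and $|z_{fg,kl}|\le c$.
> 2. Compute a matrix $Y\in\mathbb R^{n\times K}$ such that the minimizer satisfies
> $$z_{fg,kl}=\operatorname{clip}_c\langle Y,u_{fg,kl}\rangle\quad\text{for all indices.}\tag{2}$$
> 3. Choose an assignment $a$ minimizing $\sum_{f\in V_t}Y(f,a(f))$.

If the problem in step 1 is feasible, a matrix $Y$ as in step 2 exists. Indeed, all constraints are linear, so the equality constraints have a Lagrange multiplier $Y$. The optimal $z$ then minimizes $\sum\big(\frac12z_{fg,kl}^2-z_{fg,kl}\langle Y,u_{fg,kl}\rangle\big)$ over the box, which is (2).

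We extend $z$ to all $f\ne g$ and $k\ne l$ by $z_{gf,kl}=z_{fg,lk}=-z_{fg,kl}$. The swap matrices have the same symmetries, so (2) holds for every ordering of the indices.

## B Theoretical analysis

For an offer $(V,b)$ and an assignment $a$, let $\delta(a)$ be the increment of the imbalance. Its row $f$ is $e_{a(f)}-b/|V|$ for $f\in V$, and zero otherwise. We use two identities. Since $b=\sum_{g\in V}e_{a(g)}$,

$$\delta(a)=\frac1{|V|}\sum_{\{f,g\}\subset V:\ a(f)\ne a(g)}u_{fg,\,a(f)a(g)}.\tag{3}$$

If the batch contains only practices $k$ and $l$, then row $g\in V$ of $\delta(a)$ is

$$\Big(\mathbf 1\{a(g)=k\}-\frac{b(k)}{|V|}\Big)(e_k-e_l).\tag{4}$$

### B.1 Proof of Theorem 1

We show by induction that $E_t$ has a ledger with entries in $[-1/m_t,1/m_t]$. The matrix $E_0=0$ has the zero ledger. As $1/m_t$ is nondecreasing, the induction hypothesis makes step 1 feasible in season $t$. Let $z$, $Y$ and $a$ be the outputs of the three steps.

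Take two volunteers with $a(f)=k\ne l=a(g)$. Exchanging their practices gives another assignment, which is not cheaper. Hence

$$\langle Y,u_{fg,kl}\rangle=Y(f,k)+Y(g,l)-Y(f,l)-Y(g,k)\le0.$$

By (2), $z_{fg,kl}\in[-c,0]$. By (3), we obtain a ledger of $E_t$ by adding $1/n_t\le c$ to this entry, for each such pair $\{f,g\}$. Different pairs modify different entries, so all entries stay in $[-c,c]$. This completes the induction.

For the resulting ledger of $E_T$,

$$|E_T(f)\cdot v|=\Big|\sum_{g\ne f}\sum_{k<l}z_{fg,kl}(v_k-v_l)\Big|\le\frac{n-1}{m_T}G(v).$$

In particular, the entries of $E_t$ are integer multiples of $1/n!$ and are at most $nK$ in absolute value. Their encoding length is therefore polynomial in $n$ and $K$, uniformly in $t$. Step 1 is a convex quadratic program with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1979). Given $z$, step 2 is a linear feasibility problem. Step 3 is a transportation problem. ∎

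### B.2 Proof of Theorem 2

Call a nonempty finite set $\mathcal R$ of matrices *closed* if, for every $x\in\mathcal R$ and every admissible offer, some assignment $a$ satisfies $x+\delta(a)\in\mathcal R$. Reachable matrices lie in the lattice $\frac1{n!}\mathbb Z^{n\times K}$. So if a rule has finite unfairness, its reachable set is finite, and it is closed by definition. It suffices to prove that every closed set satisfies

$$\max_{x\in\mathcal R}x(f)\cdot v-\min_{x\in\mathcal R}x(f)\cdot v\ \ge\ q\Big(1-\frac1m\Big)G(v).\tag{5}$$

Choose disjoint blocks $B_1,\dots,B_q$ of $m-1$ farmers, none containing $f$. Choose $y_1,\dots,y_q\in\mathbb R^K$ such that the numbers

$$\tau_{ikl}=\frac{y_i(k)-y_i(l)}{v_k-v_l},\qquad 1\le i\le q,\quad v_k>v_l,$$

are all distinct. This is possible because they are distinct linear forms in $(y_1,\dots,y_q)$.

For $\tau\in\mathbb R$, let $Y_\tau$ have row $f$ equal to $\tau v$, all rows in $B_i$ equal to $y_i$, and all other rows zero. The function

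$$h(\tau)=\max_{x\in\mathcal R}\langle Y_\tau,x\rangle$$

is convex and piecewise linear. Its left and right derivatives at $\tau$ are the smallest and largest values of $x(f)\cdot v$ among the maximizers $x$.

Fix $\tau=\tau_{ikl}$, and take a maximizer $x$ for which $x(f)\cdot v$ is smallest. Offer to $\{f\}\cup B_i$ one copy of $k$ and $m-1$ copies of $l$, and let $x'=x+\delta(a)\in\mathcal R$ be a successor. The difference $Y_\tau(g,k)-Y_\tau(g,l)$ is the same for all these volunteers. By (4), $\langle Y_\tau,\delta(a)\rangle=0$, so $x'$ is also a maximizer. Again by (4),

$$x'(f)\cdot v-x(f)\cdot v\in\Big\{\Big(1-\frac1m\Big)(v_k-v_l),\ -\frac1m(v_k-v_l)\Big\}.$$

The choice of $x$ excludes the negative value. Thus the slope of $h$ jumps by at least $(1-1/m)(v_k-v_l)$ at $\tau_{ikl}$.

These jumps occur at distinct points, and the total increase of the slope is at most the left side of (5). Summing the jumps proves (5). One of the two extremes in (5) has absolute value at least half of their difference, which is the first claim. Taking $v=e_k$ here and in Theorem 1 gives (1). ∎

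### B.3 Proof of Proposition 3

(a) Put $x_f=E_t(f)\cdot s$ and $c=1/m$. We show by induction that $x_f=\sum_{g\ne f}z_{fg}$ for some antisymmetric $z$ with $|z_{fg}|\le c$. The bound follows.

As in Section A, the representation of least norm has the form $z_{fg}=\operatorname{clip}_c(y_f-y_g)$ for some $y\in\mathbb R^n$. If $y_f>y_g$, then $z_{fg}>0>z_{gf}$, and $z_{fh}\ge z_{gh}$ for every other $h$. Hence $x_f>x_g$.

Suppose that the rule gives $f$ a strictly costlier practice than $g$. Then $x_f\le x_g$, so $y_f\le y_g$ and $z_{fg}\le0$. By (3), the season adds $(s_{a(f)}-s_{a(g)})/n_t\in(0,c]$ to $z_{fg}$, which stays in $[-c,c]$.

(b) Start with the batch $\{1,2\}$. Let $g$ be the farmer who receives practice 2, and $f$ the other. Let $d$ be the cumulated cost of $f$ minus that of $g$.

- If $d>0$, offer $\{1,2\}$. Then $f$ receives 1, $g$ receives 2, and $d$ decreases by 1.
- If $d<0$, offer $\{2,3\}$. Then $g$ receives 2, $f$ receives 3, and $d$ increases by $\sqrt2$.

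After $i\ge1$ batches of the first kind and $j$ of the second, $d=j\sqrt2-i\ne0$. So no tie occurs, and $g$ always receives practice 2. As $d$ stays bounded, $i/j\to\sqrt2$. Finally,

$$2E_T(f)\cdot v=j(v_3-v_2)-i(v_2-v_1),$$

which grows linearly in absolute value unless $v_3-v_2=\sqrt2\,(v_2-v_1)$. ∎

### B.4 Proof of Theorem 4

We may assume that the reachable set $\mathcal R$ is finite. For each $x\in\mathcal R$ and each admissible offer, some assignment that is greedy at $x$ leads to a point of $\mathcal R$.

Take disjoint blocks $B_0=\{f\}$ and $B_1,\dots,B_q$, the latter of size $m-1$. We have $q\ge2$, and the union of any two blocks has at least $m$ members. For a matrix $x$, let $\bar x(i,k)$ be the mean of $x(g,k)$ over $g\in B_i$, and set

$$D_{ij,kl}(x)=\bar x(i,k)-\bar x(i,l)-\bar x(j,k)+\bar x(j,l).$$

Let $Y$ be a matrix whose rows are equal within each block and zero outside the blocks. Let $\mathcal R_Y$ be the set of maximizers of $\langle Y,\cdot\rangle$ on $\mathcal R$. We show that these maximizers inherit order relations from $Y$, and then choose $Y$ so that the relations force repeated doubling.

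**Step 1: if $x\in\mathcal R_Y$ and $D_{ij,kl}(Y)<0$, then $D_{ij,kl}(x)\le0$.**

Let $V=B_i\cup B_j$. For $\theta\in\mathbb R$, let $S=\{g\in V:x(g,k)-x(g,l)\le\theta\}$. Offer to $V$ a batch with $|S|$ copies of $k$ and $|V|-|S|$ copies of $l$. The only greedy assignment $a$ gives $k$ to the members of $S$. By (4) and the maximality of $x$,

$$0\ge\langle Y,\delta(a)\rangle=\Big(|S\cap B_i|-\frac{|S|\,|B_i|}{|V|}\Big)D_{ij,kl}(Y).$$

Hence $|S\cap B_i|/|B_i|\ge|S|/|V|\ge|S\cap B_j|/|B_j|$. This holds for every $\theta$, so the values $x(g,k)-x(g,l)$ are stochastically smaller on $B_i$ than on $B_j$. Comparing their means proves the claim.

**Step 2: if $D_{0j,kl}(Y)=0$, with $j\ge1$ and $k\ne l$, then $|D_{0j,kl}(x)|\ge1/2$ for some $x\in\mathcal R_Y$.**

Start from any point of $\mathcal R_Y$. Offer to $B_0\cup B_j$ a batch with $\lfloor m/2\rfloor$ copies of $k$ and the rest of $l$. By (4), the successor is also in $\mathcal R_Y$. Row $f$ changes by $\lambda(e_k-e_l)$ with $|\lambda|\ge\lfloor m/2\rfloor/m$, and the mean row of $B_j$ changes by $-\lambda(e_k-e_l)/(m-1)$. So $D_{0j,kl}$ changes in absolute value by

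$$\frac{2|\lambda|m}{m-1}\ge\frac{2\lfloor m/2\rfloor}{m-1}\ge1.$$

One of the two points therefore has the required property.

**Step 3: reduction to points in the plane.**

We associate $N$ points of $\mathbb R^2$ with each matrix $x$.

- If $N=q+1$, block $i$ gives the point $\big(\bar x(i,1)-\bar x(i,2),\ \bar x(i,2)-\bar x(i,3)\big)$. We call the points of blocks 0 and 1 the *seeds*.
- Otherwise $N=K$, and practice $k$ gives the point $\big(\bar x(0,k)-\bar x(1,k),\ \bar x(1,k)-\bar x(2,k)\big)$. The seeds are the points of practices 1 and 2.

In both cases, the points of $Y$ can be prescribed arbitrarily. The difference between two points in the first coordinate, in the second coordinate, or in the sum of the coordinates is one of the quantities $D_{ij,kl}$.

By Step 1, every strict inequality of these three kinds between points of $Y$ holds weakly between the corresponding points of each $x\in\mathcal R_Y$. If the seeds of $Y$ coincide, Step 2 provides an $x\in\mathcal R_Y$ whose seeds have coordinate sums differing by at least $1/2$.

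**Step 4: doubling.**

Let $L=\lfloor(N-2)/3\rfloor$. Place both seeds of $Y$ at $(0,0)$, and for $1\le i\le L$ place three further points at

$$A_i=(4^i,-1),\qquad A_i'=(-1,4^i),\qquad C_i=(4^i+1,4^i+1).$$

Any remaining points are arbitrary. The coordinate sums of $A_i$ and $A_i'$ strictly exceed that of $C_{i-1}$ for $i\ge2$, and those of the seeds for $i=1$.

Take $x$ as in Step 3, and use the same names for its points. Translate them so that the seed with the smaller coordinate sum is at the origin, and call the other seed $C_0$. Let $\sigma_i$ be the coordinate sum of $C_i$, so that $\sigma_0\ge1/2$. The inherited inequalities give three facts for each $i\ge1$.

- The second coordinate of $A_i$ is at most 0 and its coordinate sum is at least $\sigma_{i-1}$. So its first coordinate is at least $\sigma_{i-1}$.
- In the same way, the second coordinate of $A_i'$ is at least $\sigma_{i-1}$.
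- The first coordinate of $C_i$ is at least that of $A_i$, and its second coordinate is at least that of $A_i'$.

Therefore $\sigma_i\ge2\sigma_{i-1}$, and $\sigma_L\ge2^{L-1}$. Since $\sigma_L$ is a signed sum of four block means, some entry of $x$ has absolute value at least $2^{L-3}$. ∎

### B.5 Proof of Theorem 5

Fix two farmers $f,g$ and let $d=E_t(f)-E_t(g)$. Under full attendance, $d$ is an integer vector with sum zero. If the greedy rule gives $k$ to $f$ and $l\ne k$ to $g$, then exchanging the two practices is not cheaper, so $d_k\le d_l$. The vector then becomes $d+e_k-e_l$.

Thus $d$ follows the greedy edge orientation process of Ajtai et al. (1998), with practices in place of people. We include a proof of the bound for this process.

Let $M=\lfloor K/2\rfloor$. Let $w_1>\dots>w_K$ be the integers from $M$ to $-M$, with 0 omitted if $K$ is even. Put $H(j)=w_1+\dots+w_j$. Then $H\ge0$, $H(0)=H(K)=0$, and

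$$H(j-1)+H(j+1)\le2H(j)-1\qquad(0<j<K).$$

We claim that $d(S):=\sum_{i\in S}d_i\le H(|S|)$ for every set $S$ of practices. This holds for $d=0$. A move increases $d(S)$ only if $k\in S$ and $l\notin S$, and then by 1. In that case, before the move,

$$2d(S)\le d(S\setminus\{k\})+d(S\cup\{l\})\le 2H(|S|)-1.$$

By integrality $d(S)\le H(|S|)-1$, so the claim is preserved. Singletons give $d_k\le M$, and exchanging $f$ and $g$ gives $|d_k|\le M$.

The columns of $E_T$ sum to zero, so

$$E_T(f,k)=\frac1n\sum_{g\ne f}\big(E_T(f,k)-E_T(g,k)\big).$$

A rule whose largest pairwise difference is the integer $D$ therefore has unfairness at most $(1-1/n)D$. Theorem 2, with $q=1$, gives $D\ge(K-1)/2$, that is, $D\ge\lfloor K/2\rfloor$. For odd $K$, the unfairness of the greedy rule is at most $(1-1/n)(K-1)/2$, which is the lower bound in (1). ∎

### B.6 Random offers

Suppose that all offers are admissible and that, given the past, each admissible offer has probability at least $\eta>0$. On the event that $(E_t)$ is bounded, the set $\mathcal R$ of matrices visited infinitely often is finite and nonempty.

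By the conditional Borel–Cantelli lemma, almost surely each admissible offer occurs infinitely often from each $x\in\mathcal R$. An offer has finitely many assignments, so one of the successors chosen by the rule is also in $\mathcal R$. This is the only property of $\mathcal R$ used in Sections B.2 and B.4.

Hence, almost surely, either the imbalance is unbounded, or the lower bound of Theorem 2 is reached in infinitely many seasons. For the greedy rule, the same holds with the bound of Theorem 4.
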